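# The Exact Price of Decentralizing Distributionally Robust Free Energy in Swarms of Identical Finite-State Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust free energy minimization (DR-FREE) has been suggested as a basis for multi-agent systems. Here we determine how much is lost when it runs without a central controller. We consider $M$ identical finite-state agents with a common initial state, independent trained dynamics and non-negative additive costs. They are coupled only by one Kullback–Leibler ambiguity ball, whose radius is the sum of their radii, and the environment observes the past. With $S$ non-terminal states per agent, a public die with $S$ faces brings agents that observe only themselves within $O(\log M)$ of the centralized optimum. With $r\le S$ faces and horizon $N$, the worst ratio to that optimum as $M\to\infty$ is exactly $(S/r)^{N-1}$. This holds for every fixed sensing pattern that misses a positive fraction of the pairs of agents. For a constant radius, with no die and no view of the other agents' current states, the worst ratio over all $S$ is exactly $1/\omega_N\sim N/2$, where $\omega_1=1$ and $\omega_{k+1}=1-e^{-\omega_k}$.

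## Introduction

An agent whose model may be wrong can protect itself by planning against all nearby models. Shafiei, Jesawada, Friston and Russo [1] built this protection into the free energy principle. Their DR-FREE agent minimizes the largest free energy over a Kullback–Leibler (KL) ball around its trained model, and the radius of the ball may depend on the state and the action. The optimal policy is a soft-max, in which ambiguity is priced by a scalar multiplier. The authors name multi-agent systems as a next application.

That application raises a question that a single agent never meets. In free energy models of collective behavior, each individual acts on its own observations [2], while the DR-FREE policy of a group is a joint law over all actions, given all states. Without ambiguity this difference is harmless for agents with independent dynamics and additive costs, because the optimal policy factorizes. With ambiguity it can matter, because the environment may spend the radius contributed by one agent on another.

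Here we find exactly how far the guarantee of [1] survives decentralization, for large swarms of identical finite-state agents. The decisive resource is a public random signal that carries no information about the current state. A signal with as many values as one agent has non-terminal states removes the loss asymptotically. With fewer values the loss can be exponential in the horizon. In the worst case, watching a fixed 99% of the swarm is then no better than watching nobody. The exponential loss requires a radius that varies: for a constant radius, the worst loss of agents with no signal and no view of each other grows linearly. Each upper bound is matched by an explicit family of examples.

## Results

**The swarm.** We apply the principle of [1] to $M$ copies of one finite model, all started in the same state. Trained and generative models multiply across agents, while costs and radii add. The radius used in the navigation experiments of [1], a KL divergence between these two models, adds in this way before clipping. Each agent has $S$ live states and possibly some terminal ones, such as having crashed.

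In a decentralized policy the agents draw their actions independently. Each may use the earlier history of the whole swarm, the current states of a fixed set of peers, and a public signal with $r$ values per step. The *price* is the limiting ratio between the best decentralized worst-case free energy and the centralized optimum $F_M^\star$. Definitions are in Methods, and formal statements and proofs are in the Supplementary Information.

**A die with $S$ faces replaces observation.** When $r=S$, agents that know only their own states and the signals achieve
$$F_M^\star+O(\log M).$$
The signal selects the multiplier, and each agent then samples from a single-agent soft-max. The same guarantee holds with no signal if every agent sees every other agent (Theorem 1).

**With fewer faces the price is exponential in the horizon.** Suppose that a positive fraction of the ordered pairs of agents is missing from the sensing pattern. For $r\le S$, the supremum of the price over all models is
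$$(S/r)^{N-1}. \tag{1}$$
It does not depend on the pattern (Theorem 2). Reactive actions ($N=1$) can therefore be decentralized at no asymptotic cost, while each further planning step can cost a factor $S/r$.

In our example, each action is nearly safe when all agents take it. When two actions are both common, the radius brought by one is enough to crash the users of the other. The swarm must therefore agree. Agents cannot reliably agree on a choice that depends on states that many of them do not see. Only the signal then keeps the choice unpredictable to the environment.

**A constant radius makes the price linear.** Now let every agent contribute the same radius $\eta$ at all times. Suppose that there is no signal and that agents see no current state but their own. The supremum of the price over models with any number of states is
$$1/\omega_N,\qquad \omega_1=1,\quad \omega_{k+1}=1-e^{-\omega_k}, \tag{2}$$
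for every $\eta>0$ (Theorem 3). It equals $e/(e-1)$ for $N=2$, about $2.13$ for $N=3$, and $N/2+O(\log N)$ in general. The number $\omega_N$ is the probability that a critical Poisson branching process survives $N-1$ generations. The upper bound is achieved by fixing one multiplier per time-step in advance.

## Discussion

These results give a design rule for the swarms considered here. The multiplier that prices ambiguity should be a public random process, revealed one step at a time. The number of values it needs per step is set by a single agent and does not grow with the swarm. The results also expose a cost of letting the radius vary with the state and the action: without a signal or a view of the others, this freedom raises the worst price from linear to exponential in the horizon.

The prices are suprema over models. Our examples use costs and probabilities of very different magnitudes, so they do not predict the loss in a typical task. Sensing patterns are fixed in advance, and agents cannot relay messages within a step. We do not claim that the $O(\log M)$ term is optimal, and its constant depends on the model and the horizon. Continuous state spaces remain open, as does the exact constant-radius price with a signal or partial sensing.

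## Methods

**Single-agent model.** A model has a horizon $N$, a finite action set $\mathcal A$, a set of $S$ live states containing the initial state $s_0$, and a finite, possibly empty, set of terminal states. For each step $k$, live state $s$ and action $a$, it specifies:

- a trained model $\bar p_k(\cdot\mid s,a)$;
- a generative model $q_k(a\mid s)>0$ and $q_k(\cdot\mid s,a)$, with $\bar p_k(\cdot\mid s,a)\ll q_k(\cdot\mid s,a)$;
- a radius $\eta_k(s,a)>0$, and state and action costs $c_k^{(x)},c_k^{(u)}\ge0$.

An agent that enters a terminal state pays its cost and leaves. The model has *constant radius* $\eta$ if it has no terminal states and $\eta_k(s,a)\equiv\eta$.

**Centralized optimum.** For a joint state $\mathbf x$ and joint action $\mathbf u$, the symbols $\bar p_k,q_k$ denote products over the live agents, and $\eta_k,c_k^{(x)},c_k^{(u)}$ denote sums. Write $D$ for the KL divergence. At step $k$ the swarm draws $\mathbf u_k$ from a law $\pi_k$. The environment knows everything that has happened, including $\mathbf u_k$. It draws $\mathbf x_k$ from any law $p_k$ in the ball
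$$\mathcal B_k=\{p: D(p\,\|\,\bar p_k(\cdot\mid\mathbf x_{k-1},\mathbf u_k))\le\eta_k(\mathbf x_{k-1},\mathbf u_k)\}.$$
The free energy is the expected sum of the non-negative stage terms
$$D(\pi_k\|q_k)+c_k^{(u)}(\mathbf u_k)+D(p_k\|q_k)+c_k^{(x)}(\mathbf x_k).$$
This is the objective of [1], expanded by the chain rule, for a known initial state. By backward induction, its min-max value is $F_M^\star=V_1(s_0,\dots,s_0)$, where $V_{N+1}=0$ and
$$C_k(\mathbf x,\mathbf u)=c_k^{(u)}(\mathbf u)+\max_{p\in\mathcal B_k}\big\{D(p\|q_k)+\mathbb E_p[c_k^{(x)}+V_{k+1}]\big\},\qquad V_k(\mathbf x)=-\ln\sum_{\mathbf u}q_k(\mathbf u\mid\mathbf x)e^{-C_k(\mathbf x,\mathbf u)}. \tag{3}$$

**Decentralized policies.** A *sensing pattern* specifies, for each $M$, which agents each agent sees. Every agent sees itself. The pattern is *$\delta$-incomplete* if, for all $M$, there are at least $\delta M(M-1)$ ordered pairs $(i,j)$ such that $i$ does not see $j$. It is *blind* if $\delta=1$.

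The *record* at step $k$ consists of all earlier signals and actions and the states $\mathbf x_0,\dots,\mathbf x_{k-2}$. A signal in $\{1,\dots,r\}$ is drawn from a law that may depend on the record, so $r=1$ means no signal. The live agents then act independently. Each action law may depend on the record, the signal and the coordinates of $\mathbf x_{k-1}$ that the agent sees. Different agents may follow different rules.

Let $F_M(r)$ be the infimum of the worst-case free energy over these policies. For a model with $\lim_M F_M^\star/M>0$, the *price* is $\limsup_M F_M(r)/F_M^\star$.

We evaluate $\pi_k$ conditionally on the signals. Averaging out the signals could only reduce the divergence terms, and our lower bounds count only costs, so this convention does not affect the results. For $r=1$ the results also hold with policies and environments restricted to be Markov, as in [1]. Indeed, our upper bounds then use Markov policies, and a Markov policy has a Markov worst-case environment.

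**Multiplier trees.** Let $\mu\ge0$, and let $w\ge0$ be a function on live states, extended by zero to terminal states. Define
$$Q_k^{\mu,w}(s,a)=c_k^{(u)}(a)+\mu\eta_k(s,a)+\max_{p\ll\bar p_k}\big\{D(p\|q_k)+\mathbb E_p[c_k^{(x)}+w]-\mu D(p\|\bar p_k)\big\}, \tag{4}$$
$$(T_k^\mu w)(s)=\min_\pi\big\{D(\pi\|q_k(\cdot\mid s))+\mathbb E_\pi Q_k^{\mu,w}(s,\cdot)\big\}=-\ln\sum_a q_k(a\mid s)e^{-Q_k^{\mu,w}(s,a)}. \tag{5}$$
Both are non-decreasing in $w$. Taking $p=\bar p_k$ shows that $Q_k^{\mu,w}\ge\mu\eta_k\ge0$. With $\alpha=\mu-1$ and $f^w=\ln(\bar p_k/q_k)+c_k^{(x)}+w$, the maximum in (4) is
$$\max_p\{\mathbb E_pf^w-\alpha D(p\|\bar p_k)\}=\begin{cases}\alpha\ln\mathbb E_{\bar p_k}e^{f^w/\alpha},&\alpha>0,\\ \max_{s'\in\operatorname{supp}\bar p_k}\{f^w(s')+\alpha\ln\bar p_k(s')\},&\alpha\le0.\end{cases} \tag{6}$$
The first line is the expression used in [1]. The second holds because the objective is then convex in $p$. We include negative $\alpha$ because, on a finite space, the worst model need not use the whole radius.

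A *multiplier tree* is a finite rooted tree with levels $1,\dots,N$. Each node has a multiplier $\mu$, and each node above level $N$ has a probability law on its children. The *value* of a node at level $k$ is $v=T_k^\mu w$, where $w$ is the mean value of its children and $w=0$ at level $N$. In the associated policy, the signal selects the next node, and each agent samples from the soft-max that attains (5) at its own state.

# Supplementary Information

We recall some standard facts (Sec. S1), compare with earlier work (Sec. S2), state the results (Sec. S3) and prove them (Sec. S4).

## S1 Background

We write $\langle v,\mathbf x\rangle=\sum_i v(x^i)$, with the sum over live agents. Besides the minimax theorem, Lagrange duality and Carathéodory's theorem, we use four facts.

**Gibbs' formula.** On a finite set, $\max_p\{\mathbb E_pf-D(p\|q)\}=\ln\mathbb E_qe^f$. In particular, let $Z$ count the agents that suffer an event whose trained probability is at most $\epsilon$ for each agent. For $p$ in a ball of radius $R$ and any $\lambda>0$,
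$$\lambda\,\mathbb E_pZ\le R+M\ln(1+\epsilon e^\lambda). \tag{7}$$

**Types** [3, Ch. 11]. If $p$ is the empirical law of a word of length $n$ on $d$ letters, then at least $(n+1)^{-d}e^{nH(p)}$ words have this empirical law. Here $H$ is Shannon entropy.

**Hoeffding's inequality.** A sum of at most $M$ independent $[0,1]$-valued variables deviates from its mean by more than $\tau M$ with probability at most $2e^{-2\tau^2M}$.

**Orthogonal decomposition** [4, Ch. 8]. Functions of finitely many independent variables decompose as $\phi=\sum_A\phi_A$ into orthogonal subspaces indexed by sets $A$ of variables, with $\phi_\emptyset=\mathbb E\phi$. If $\phi$ does not depend on some variable in $A$, then $\phi_A=0$.

## S2 Relating the results with other frameworks

Recursions such as (3) go back to robust dynamic programming [5, 6], and pricing a KL constraint by a multiplier is standard in robust control [7]. Neither [1] nor its extension to ambiguous generative models [8] addresses decentralization.

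Bertsimas and Sim [9] reduce static problems with a shared uncertainty budget to nominal problems indexed by one multiplier, which is the analogue of our case $N=1$. In weakly coupled dynamic programs [10] the shared budget belongs to the controllers, and deterministic multipliers give asymptotically tight bounds in finite-horizon selection problems [11]. Theorems 2 and 3 measure how badly deterministic multipliers can fail when the budget belongs to the environment.

The closest work concerns teams facing an adversary, where common randomness is known to matter [12, 13]. Basilico et al. [14] find the exact price of uncorrelation in normal-form games, and Celli and Gatti [15] give lower bounds for extensive-form games. Those bounds allow arbitrary joint payoffs and grow with the number of players or the size of the game. Here the agents interact only through a KL ball, and the exact prices do not depend on $M$. In mean-field games between large teams, common randomness is asymptotically unnecessary [16]. Our adversary is instead a single centralized player. Robust mean-field control has also been studied with ambiguity in the law of a common noise [17]. To our knowledge, (1), (2) and the logarithmic guarantee are new.

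Three proof ideas are borrowed:

- Reducing the support of a mixed strategy is classical [18] and is used for teams in [15]. Lemma 2 lets us do it in dimension $S$.
- Interpolating between unanimous configurations follows impossibility proofs for consensus [19].
- Lemma 3 is a version of the calculation behind the constant $e/(e-1)$ for ski rental [20].

## S3 Formal Statements

Define compact sets of non-negative functions on live states by $\mathcal V_{N+1}=\{0\}$ and
$$\mathcal V_k=\{T_k^\mu w:\ 0\le\mu\le\bar\mu_k,\ w\in\operatorname{conv}\mathcal V_{k+1}\}.$$
Here $\bar\mu_k$ is chosen so that $Q_k^{\mu,w}\ge Q_k^{0,w}$ for all $\mu\ge\bar\mu_k$ and all such $w$. This is possible because $Q_k^{\mu,w}\ge\mu\eta_k$ and the radii are positive. Put $W=\min_{v\in\mathcal V_1}v(s_0)$.

**Lemma 1.** *From a node with value $v$ and any joint state $\mathbf x$, the policy of a multiplier tree has worst-case remaining free energy at most $\langle v,\mathbf x\rangle$.*

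**Lemma 2.** *For each model there is a constant $C$ such that, for all $M$, $k$ and $\mathbf x$,*
$$V_k(\mathbf x)\ge\min_{v\in\mathcal V_k}\langle v,\mathbf x\rangle-C\ln(M+1).$$

**Theorem 1.** *For each model, $MW-C\ln(M+1)\le F_M^\star\le MW$. The guarantee $MW$ is achieved by a multiplier tree that has at most $S$ children per node and does not depend on $M$. It is also achieved without a signal if every agent sees all the others.*

**Theorem 2.** *Fix $N\ge1$, $1\le r\le S$, $\delta\in(0,1]$ and a $\delta$-incomplete sensing pattern. Over models with horizon $N$, $S$ live states and $W>0$, the supremum of the price is $(S/r)^{N-1}$.*

**Theorem 3.** *Fix $N\ge1$ and $\eta>0$, and take $r=1$ and the blind pattern. Over models with horizon $N$, constant radius $\eta$, any finite number of states and $W>0$, the supremum of the price is $1/\omega_N$. Two actions suffice for the lower bound.*

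## S4 Proving The Statements

### S4.1 A Public Die Is Enough

**Proof of Lemma 1.** Both lines of (6) are additive over independent agents. Adding the non-negative term $\mu(\eta_k-D(p\|\bar p_k))$ therefore gives, for every joint law $p\in\mathcal B_k$,
$$c_k^{(u)}(\mathbf u)+D(p\|q_k)+\mathbb E_p[c_k^{(x)}+\langle w,\cdot\rangle]\le\sum_iQ_k^{\mu,w}(x^i,u^i).$$
If the agents use the soft-max of (5), it follows that against every environment
$$\mathbb E\big[\text{stage term}+\langle w,\mathbf x_k\rangle\big]\le\langle T_k^\mu w,\mathbf x_{k-1}\rangle. \tag{8}$$
The next node is drawn independently of $\mathbf x_k$, and its mean value is $w$. Backward induction gives the claim. ∎

**Proof of Lemma 2.** We use backward induction on $k$. Write $\ell=\ln(M+1)$. All implied constants depend only on the model.

Fix $(\mathbf x,\mathbf u)$ with $n\ge1$ live agents, and let $R=\eta_k(\mathbf x,\mathbf u)$. Group the agents by their pair $g=(s,a)$, with group sizes $n_g$. For a family $P=(p_g)$ with $p_g\ll\bar p_g$, set
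$$I(P)=\sum_gn_gD(p_g\|\bar p_g),\qquad J(P)=-\sum_gn_g\mathbb E_{p_g}\ln\bar p_g,\qquad L(P,w)=c_k^{(u)}(\mathbf u)+\sum_gn_g\mathbb E_{p_g}f_g^w.$$
Note that $J-I=\sum_gn_gH(p_g)\ge0$. Define
$$\Gamma=\max_{I(P)\le R}\ \min_{w\in\operatorname{conv}\mathcal V_{k+1},\ t\in[0,1]}\{L(P,w)+(1-t)R+tJ(P)\}.$$

*Step 1: duality.* The objective is affine in $P$ and in $(w,t)$, and both domains are compact and convex. We may thus exchange the maximum and the minimum, and fix a minimizing pair $(w,t)$. The trained family has $I=0<R$, so Lagrange duality gives $\lambda\ge0$ with
$$\Gamma=\max_P\{L(P,w)+(1-t+\lambda)R+tJ(P)-\lambda I(P)\}.$$
Put $\mu=1-t+\lambda\ge0$. Since $J\ge I$, the right side is at least $\sum_gn_gQ_k^{\mu,w}(g)$. By the choice of $\bar\mu_k$,
$$\Gamma\ge\min_{0\le\mu\le\bar\mu_k,\ w\in\operatorname{conv}\mathcal V_{k+1}}\ \sum_iQ_k^{\mu,w}(x^i,u^i). \tag{9}$$

*Step 2: the environment achieves $\Gamma-O(\ell)$.* Let $C'$ be a large constant. If $n\le C'\ell$, then $\Gamma=O(\ell)$, and the claim follows from $C_k\ge0$.

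Otherwise, take a maximizer $P^\star$ in the definition of $\Gamma$. Mix it with the trained family, giving the latter weight $\theta=C'\ell/n$. Round the expected counts in each group up or down to integers, preserving their sum, and call the resulting family $P$. Rounding changes $I$ by $O(\ell)$, so $I(P)\le(1-\theta)R+O(\ell)$.

Let $\Omega$ be the set of next joint states with these counts. Each of them has trained probability $e^{-J(P)}$, and
$$\ln|\Omega|\ge J(P)-I(P)-O(\ell)\ge J(P)-R+\theta R-O(\ell).$$
These implied constants do not depend on $C'$, while $\theta R\ge C'\ell\min_{s,a}\eta_k(s,a)$. Hence $|\Omega|\ge e^{J(P)-R}$ when $C'$ is large.

Let $p$ be uniform on $\lceil e^{J(P)-R}\rceil$ elements of $\Omega$. Then
$$\min\{R,J(P)\}-\ln2\le D(p\|\bar p_k)\le R.$$
Use this $p$ in (3). The induction hypothesis gives
$$C_k(\mathbf x,\mathbf u)\ge\min\{R,J(P)\}+\min_wL(P,w)-O(\ell)\ge\Gamma-O(\ell).$$
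The last inequality holds because $\sum_gn_g\|p_g-p_g^\star\|_1=O(\ell)$.

*Step 3: summing over joint actions.* The minimizer in (9) can be chosen to depend only on the group sizes. These split the joint actions into at most $(M+1)^{S|\mathcal A|}$ classes. A class with minimizer $(\mu,w)$ contributes to the sum in (3) at most
$$e^{O(\ell)}\sum_{\mathbf u}q_k(\mathbf u\mid\mathbf x)\,e^{-\sum_iQ_k^{\mu,w}(x^i,u^i)}=e^{O(\ell)-\langle T_k^\mu w,\mathbf x\rangle}.$$
Summing over the classes and taking logarithms completes the induction. ∎

**Proof of Theorem 1.** The lower bound is Lemma 2. For the upper bound, we show by backward induction that every $v\in\mathcal V_k$ dominates the value of a subtree with at most $S$ children per node.

Write $v=T_k^\mu w$. Subtract from $w$ the largest constant that keeps it in $\operatorname{conv}\mathcal V_{k+1}$. The resulting $w'\le w$ is a boundary point of this compact convex subset of $\mathbb R^S$, so it lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, $w'$ is a mixture of at most $S$ elements of $\mathcal V_{k+1}$. Monotonicity of $T_k^\mu$ completes the induction, and Lemma 1 gives the guarantee $MW$.

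If all agents see $\mathbf x$, they select the same minimizer $T_k^\mu w$ of $\langle v,\mathbf x\rangle$ over $\mathcal V_k$ and use its soft-max. Since $\min_{v\in\mathcal V_{k+1}}\langle v,\cdot\rangle\le\langle w,\cdot\rangle$, induction with (8) again gives $MW$. ∎

### S4.2 Determining The Price For A Varying Radius

**Proof of Theorem 2, upper bound.** Take the tree of Theorem 1. At each node keep the $r$ most likely children, or all of them if there are fewer, and renormalize. The kept children have total probability at least $r/S$. Leave the soft-max policies unchanged, and let $v,w$ denote the original values.

Put $\rho_k=(S/r)^{N-k}$. We claim that the remaining free energy from a node at level $k$ is at most $\rho_k\langle v,\mathbf x\rangle$. Values are non-negative, so by induction the expected continuation is at most $\rho_{k+1}(S/r)\langle w,\mathbf x_k\rangle=\rho_k\langle w,\mathbf x_k\rangle$. The stage term is non-negative and $\rho_k\ge1$, so (8) proves the claim. Thus
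$$F_M(r)\le(S/r)^{N-1}MW,$$
and $F_M^\star/M\to W$ by Theorem 1. ∎

**Proof of Theorem 2, lower bound.** Every price is at least one, so assume $N,S\ge2$. Fix $\varepsilon\in(0,1/2)$ and set
$$\beta=\delta/4,\qquad\gamma_k=\beta\Big(\frac{\varepsilon}{4S}\Big)^{k-1},\qquad\tau=\gamma_N/8.$$
Then $3N\tau\le\varepsilon\beta$. Take $K\ge\max\{S^4/\tau^4,\ln(S/\varepsilon)\}$ and $\Lambda=K^{S+1}$.

*The model.* Live states and actions are both $\{1,\dots,S\}$, and the terminal states are *goal* and *crash*. The generative dynamics equal the trained dynamics, and the generative policy is uniform.

- At step 1, whatever its action, an agent moves to each live state with probability $\varepsilon/S$ and otherwise to the goal. Its radius is $\beta\ln(S/\varepsilon)$.
- At later steps, action $a$ has radius $K^a$ and crash probability $\exp(-K^{a+1})$. An agent in state $s$ that does not crash reaches the goal if $a\ne s$. If $a=s$, it moves to a uniformly random live state.
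- A crash costs $\Lambda\sqrt K$, and being live at time $N$ costs $\Lambda$. There are no other costs.

*The centralized value.* By (7) with $\lambda=\ln(1/\varepsilon)$, the expected number of live agents after step 1 is at most $\beta_\varepsilon M$, where
$$\beta_\varepsilon=\frac{\beta\ln(S/\varepsilon)+\ln2}{\ln(1/\varepsilon)}\longrightarrow\beta\quad\text{as }\varepsilon\to0.$$
At each later step, let all agents take the action $a$ equal to a least occupied state. At most a fraction $1/S$ of them stay live. By (7) with $\lambda=K^{a+1}$, the expected number of crashes is at most $2M/K$. The divergence terms total at most $M(\ln S+K^S)$ per step. Hence
$$\frac{F_M^\star}{\Lambda M}\le\beta_\varepsilon S^{-(N-1)}+O(K^{-1/2}). \tag{10}$$

*Targets and witnesses.* For $M\ge3$, counting the missing pairs shows that at least $\beta M$ agents are each unseen by at least $2\beta M$ agents. Choose $\lfloor\beta M\rfloor$ of them as *targets*. A *witness* of a target is a non-target that does not see it. Every target has at least $\beta M$ witnesses.

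Call every agent *continuing* at step 1. At later steps, call an agent continuing if it is live and its action equals its state. Under the trained model, a continuing agent enters each live state with probability at least $\varepsilon/S$.

*Two admissible moves.* First, the environment can *steer*. It draws all agents except the continuing targets from the trained model. Given that outcome, it places the continuing targets in live states according to any law. By the chain rule, the divergence is at most $\ln(S/\varepsilon)$ per continuing target, which is within the radius at every step.

Second, it can *attack*. Call a joint action at a step $k\ge2$ *split* if every action is avoided by at least $\tau M$ live agents. Two actions $a<b$ then each have at least $\lceil\tau M/S\rceil$ users. Since $K^{a+1}\le K^b$, the radius of that many users of $b$ suffices to crash as many users of $a$. The resulting cost is at least $\Lambda\sqrt K\tau M/S$. By the choice of $K$, and since $r\le S$,
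$$\text{a split with probability at least }\tau/r\text{ yields expected cost at least }\Lambda M. \tag{11}$$

*The pursuit.* Fix a decentralized policy. Call a history ending with $\mathbf u_k$ *good* if:

1. at least $\lfloor\beta M\rfloor-3(k-1)\tau M$ targets are continuing;
2. every target has at least $\gamma_kM$ continuing witnesses.

Every history is good at $k=1$. We claim that from a good history the environment can force expected remaining cost at least
$$(1-o(1))\,r^{-(N-k)}(1-\varepsilon)\beta\Lambda M. \tag{12}$$
Here and below, $o(1)$ refers to $M\to\infty$ and is uniform over policies and histories. For $k=N$, it suffices to keep the continuing targets live.

Let $k<N$, and steer. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every target has at least $2\gamma_{k+1}M$ witnesses in each live state. Fix such an outcome. Let $\xi$ be the most likely value of the next signal. Its probability is at least $1/r$, whatever the placement of the targets.

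For a placement $y$ of the continuing targets, let $\pi_i(\cdot\mid y)$ be the next action law of live agent $i$ under signal $\xi$. Let $m(y)$ be an action maximizing $\sum_i\pi_i(a\mid y)$, and put
$$d(y)=\sum_i\big(1-\pi_i(m(y)\mid y)\big).$$
Given $y$ and $\xi$, Hoeffding's inequality yields the following with probability $1-o(1)$. If $d(y)\ge2\tau M$, the joint action is split. If $d(y)<2\tau M$, at most $3\tau M$ agents deviate from $m(y)$.

*Case 1: $m(a,\dots,a)=a$ for some $a$.* Place all continuing targets at $a$. If $d(y)\ge2\tau M$, then (11) gives (12). Otherwise, with probability at least $(1-o(1))/r$, all but $3\tau M$ of the agents in state $a$ continue. The next history is then good, because $3\tau\le\gamma_{k+1}$. Induction gives (12).

*Case 2: there is no such $a$.* Let $b=m(1,\dots,1)$, so that $m(b,\dots,b)\ne b$. Place each continuing target independently at $b$ with probability $t$ and at $1$ otherwise. The indicator $\phi(y)=\mathbf 1\{m(y)=b\}$ has mean one at $t=0$ and mean zero at $t=1$. Choose $t$ so that its mean is $1/2$. Then $\sum_{A\ne\emptyset}\mathbb E\phi_A^2=1/4$.

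For each live agent $i$ we have $|\phi(y)-\pi_i(b\mid y)|\le1-\pi_i(m(y)\mid y)\le1$. If $i$ is a witness of a member of $A$, the $A$-component of $\pi_i(b\mid\cdot)$ vanishes. Every non-empty $A$ has at least $2\gamma_{k+1}M$ such live agents. Therefore
$$\mathbb E\,d(y)\ge\sum_i\mathbb E\big(\phi-\pi_i(b\mid\cdot)\big)^2\ge2\gamma_{k+1}M\sum_{A\ne\emptyset}\mathbb E\phi_A^2\ge4\tau M.$$
Since $d\le M$, the event $d(y)\ge2\tau M$ has probability at least $2\tau$. A split thus has probability at least $(1-o(1))2\tau/r$, and (11) gives (12).

*Conclusion.* Apply (12) at $k=1$. Together with the upper bound already proved, it shows that $W>0$. By (10), the price is at least
$$\frac{(1-\varepsilon)\beta\,r^{-(N-1)}}{\beta_\varepsilon S^{-(N-1)}+O(K^{-1/2})}.$$
Let $K\to\infty$ and then $\varepsilon\to0$. ∎

### S4.3 Determining The Price For A Constant Radius

**Lemma 3.** *Let $Z\ge0$ be a random variable with finitely many values and distribution function $G$, and let $Y,\omega>0$. There is $t\ge0$ with $G(t)>0$ and*
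$$t+\frac{Y}{G(t)}\le\frac{\mathbb EZ+\omega Y}{1-e^{-\omega}}.$$

**Proof.** Let $\rho$ be the minimum of the left side. Then $G(t)\le Y/(\rho-t)$ for $0\le t<\rho$, so
$$\mathbb EZ\ge\int_0^{\rho(1-e^{-\omega})}\Big(1-\frac Y{\rho-t}\Big)dt=\rho(1-e^{-\omega})-\omega Y.\qquad∎$$

**Proof of Theorem 3, upper bound.** We replace the tree of Theorem 1 by a single path with multipliers $\hat\mu_1,\dots,\hat\mu_N$.

Let $U_k^\mu w=T_k^\mu w-\mu\eta$. This operator is monotone and non-negative on $w\ge0$. It commutes with adding constants, because there are no terminal states. Since the stage terms are non-negative, a term-by-term comparison in (4) and (5) gives
$$U_k^\mu(Pw)\ge P\,U_k^{\hat\mu}w\qquad\text{whenever }P\in[0,1]\text{ and }\mu\le P\hat\mu. \tag{13}$$

Define $h_z$ at each node $z$ in the same way as its value, with $U$ in place of $T$. Let $y_k$ be the expectation of $\eta\mu_z$ over the nodes at level $k$. Then $h_{\rm root}(s_0)+\sum_ky_k\le W$. For the path, put $\hat h_{N+1}=0$ and $\hat h_k=U_k^{\hat\mu_k}\hat h_{k+1}$. The value of the path at $s_0$ is $\hat h_1(s_0)+\eta\sum_k\hat\mu_k$.

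Assign weights backward through the tree. Let $P_z=1$ at level $N$. At other levels, let $P_z$ be the mean of $P'$ over the children of $z$. At level $k$, let
$$P'_z=P_z\,\mathbf 1\{\mu_z\le P_z\hat\mu_k\}.$$
Induction with (13) and non-negativity gives $h_z\ge P'_z\hat h_k$. Let $b_k$ be the expectation of $P'_z$ at level $k$, and let $b_{N+1}=1$. The expectation of $P_z$ at level $k$ is then $b_{k+1}$.

Fix $\varepsilon>0$ and put $B_k=\varepsilon+h_{\rm root}(s_0)+y_1+\dots+y_k$. We choose $\hat\mu_N,\dots,\hat\mu_2$ in this order, keeping each $b_k$ positive. At level $k$, reweight the law of the node by $P_z/b_{k+1}$, and let $Z=\eta\mu_z/P_z$. Under the new law $\mathbb EZ\le y_k/b_{k+1}$, and the choice $\eta\hat\mu_k=t$ gives $b_k=b_{k+1}G(t)$.

Apply Lemma 3 with $\omega=\omega_{k-1}$ and $Y=B_{k-1}/(\omega_{k-1}b_{k+1})$. It provides $\hat\mu_k$ such that
$$\eta\hat\mu_k+\frac{B_{k-1}}{\omega_{k-1}b_k}\le\frac{B_k}{\omega_kb_{k+1}}.$$
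Finally, take $\hat\mu_1=\mu_{\rm root}/b_2$. Then $P'_{\rm root}=b_2$, so $\hat h_1(s_0)+\eta\hat\mu_1\le B_1/(\omega_1b_2)$.

These inequalities telescope, and the path has value at most $B_N/\omega_N\le(W+\varepsilon)/\omega_N$. By Lemma 1, and since $\varepsilon$ is arbitrary, $F_M(1)\le MW/\omega_N$. ∎

**Proof of Theorem 3, lower bound.** Fix $\varepsilon\in(0,1/N)$ and an integer $n\ge1$. Put $Y_1=1$ and $Y_k=e^{\omega_{k-1}}Y_{k-1}$. For $k\ge2$ and $0\le j\le n$, define
$$g_{k,j}=e^{\omega_{k-1}(1-j/n)},\qquad t_{k,j}=Y_k-g_{k,j}Y_{k-1}. \tag{14}$$
As $j$ grows, $t_{k,j}$ increases from $0$ to $Y_k-Y_{k-1}=\omega_kY_k$. We also use a large cost scale $\Lambda$ and large constants $\kappa_1\le\dots\le\kappa_N$, which are chosen successively below.

*The model.* The actions are *wait* and *clear*. Besides $s_0$, there is an absorbing live state called *safe*. There are also *debtor* states $(\sigma,j)$, with debt $\sigma>0$ and type $j\in\{0,\dots,n\}$. Whenever an agent becomes or remains a debtor, the trained model draws its new type uniformly.

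- At step 1, an agent has an *accident* with probability $e^{-\kappa_1}$ and acquires debt $\kappa_1/\eta$. Otherwise it becomes safe.
- At step $k\ge2$, a debtor of type $j$ that waits has its debt multiplied by $g_{k,j}$. For type $n$, clearing has the same effect as waiting.
- A debtor of type $j<n$ that clears becomes safe, unless it has an accident. This has probability $e^{-\kappa_k}$ and replaces its debt by $\kappa_kt_{k,j+1}/\eta$.

Only finitely many states are reachable. A state that cannot be occupied at a given step is sent to the safe state at that step. The only cost is $\Lambda$ times the debt at time $N$. The generative dynamics equal the trained dynamics, and the generative policy is uniform. Let $\Delta_k$ be the total debt at time $k$, divided by $M$.

*The centralized value.* If $\kappa_1$ is large, then (7) with $\lambda=\kappa_k-\sqrt{\kappa_k}$ bounds the expected number of accidents at step $k$ by $(1+\varepsilon)\eta M/\kappa_k$. In particular $\mathbb E\Delta_1\le1+\varepsilon$.

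At step $k\ge2$, draw a common level $l\in\{0,\dots,n\}$ with $\Pr(l\le j)=1/g_{k,j}$. Debtors of type below $l$ clear, and all other agents wait. An existing debt of type $j$ is carried forward with expected factor $g_{k,j}\Pr(l\le j)=1$. Each accident creates debt at most $\kappa_kt_{k,l}/\eta$. Thus
$$\mathbb E\Delta_k\le\mathbb E\Delta_{k-1}+(1+\varepsilon)\,\mathbb E\,t_{k,l}.$$
Moreover,
$$\mathbb E\,t_{k,l}=\sum_{j<n}(t_{k,j+1}-t_{k,j})\Big(1-\frac1{g_{k,j}}\Big)=\omega_kY_k-n\big(1-e^{-\omega_{k-1}/n}\big)Y_{k-1}=\omega_kY_k-\omega_{k-1}Y_{k-1}+O(1/n).$$
Summing over $k$ and bounding the divergence terms gives
$$\frac{F_M^\star}{\Lambda M}\le(1+\varepsilon)\big(\omega_NY_N+O(1/n)\big)+\frac{N(\eta+\ln2)}\Lambda, \tag{15}$$
where the implied constant depends only on $N$.

*The environment.* Fix a blind policy without a signal. Put $A_k=\lfloor(1-\varepsilon)\eta M/\kappa_k\rfloor$. At step $k$, the environment gives accidents to $A_k$ of the agents exposed to one, or to all of them if there are fewer. It makes the other exposed agents safe, and it assigns all types deterministically.

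There are never more than $\eta M/\kappa_1$ debtors. The divergence of this move is therefore at most
$$(1-\varepsilon)\eta M+2Me^{-\kappa_k}+\frac{\eta M}{\kappa_1}\ln(n+1),$$
which is at most $\eta M$ when $\kappa_1$ is large.

It remains to choose the types at time $k-1$, for $2\le k\le N$. Let $\bar\sigma\ge1$ bound every possible debt at that time. It does not depend on $\kappa_k,\dots,\kappa_N$. Put $\tau=\varepsilon/(4\bar\sigma)$ and require $\kappa_k\ge2\eta/\tau^2$.

When it assigns types, the environment already knows the debts and the record for step $k$. Since the policy is blind, it knows the probability $\pi_i(j)$ that debtor $i$ clears if given type $j$. Let $l$ be the largest index in $\{1,\dots,n\}$ with
$$\sum_i\pi_i(l-1)\ge\tau M,$$
and let $l=0$ if there is none. If $l\ge1$, give type $l-1$ to the $\lceil\tau M\rceil$ debtors with the largest $\pi_i(l-1)$. Their clearing probabilities sum to at least $\tau^2M$. Give type $l$ to all other debtors.

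By Hoeffding's inequality, both of the following hold with probability $1-o(1)$.

1. If $l\ge1$, at least $\tau^2M/2\ge A_k$ debtors of type $l-1$ clear. There are then $A_k$ accidents, each creating debt at least $\kappa_kt_{k,l}/\eta$.
2. At most $2\tau M$ debtors of type $l$ shed their debt. For $l<n$ this follows from the maximality of $l$, and for $l=n$ clearing has no effect.

All but $4\tau M$ debtors thus have their debt multiplied by $g_{k,l}$, and the exceptions hold total debt at most $\varepsilon M$. Since $t_{k,0}=0$, in every case
$$\Delta_k\ge g_{k,l}(\Delta_{k-1}-\varepsilon)+(1-\varepsilon)t_{k,l}-o(1).$$
We have $\Delta_1\ge1-\varepsilon-o(1)$ and $Y_{k-1}\ge1$. By (14), $g_{k,l}Y_{k-1}+t_{k,l}=Y_k$ for every $l$. Induction now shows that $\Delta_k\ge(1-k\varepsilon)Y_k-o(1)$ with probability $1-o(1)$, uniformly over policies. Hence
$$\liminf_{M\to\infty}\frac{F_M(1)}{\Lambda M}\ge(1-N\varepsilon)Y_N.$$
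With the upper bound already proved, this shows that $W>0$. Divide by (15), and take $n$ and $\Lambda$ large and $\varepsilon$ small. The price approaches $1/\omega_N$. ∎

Finally, $1/\omega_{k+1}=1/\omega_k+1/2+O(\omega_k)$, and each increment is at least $1/2$. Hence $\omega_k=O(1/k)$, which gives the growth $1/\omega_N=N/2+O(\log N)$ stated after (2).
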